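# A complete belief function logic for Dempster's combination of distinct sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubois, Godo and Prade axiomatized reasoning about one belief function by placing a Łukasiewicz probability logic over the minimal epistemic logic MEL. Their completeness theorem covers finite theories in finitely many variables, and they left the addition of Dempster's rule as an open problem. We solve this problem for combinations of distinct independent sources, with no bound on the number of sources, the number of variables or the size of the frame. Our calculus is based on the logic ŁΠ½ and has finitely many axiom schemes and finitary rules. It is complete for finite theories of two-layer formulas. It becomes complete for arbitrary theories of such formulas when one infinitary rule is added and infinite models are admitted. Derivations may use auxiliary formulas with nested averaging modalities. Without these formulas, an independence axiom suffices for two sources, but no finite set of sound two-layer schemes suffices for three.

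## 1. Introduction

The theory of evidence has two ingredients (Dempster, 1967; Shafer, 1976). The first is a representation: a source of information delivers a random non-empty set of possible worlds, and the belief in a proposition is the probability that this set entails it. The second is an operation: independent sources are combined by intersecting their sets and discarding the empty intersections. This is Dempster's rule.

The first ingredient has a well-developed logic. Ruspini (1987) related degrees of belief to probabilities of epistemic statements, and Godo, Hájek and Esteva (2003) turned this reading into a fuzzy probability logic over S5. Dubois, Godo and Prade (2023) showed that the small fragment MEL of Banerjee and Dubois (2014) can replace S5, and proved the resulting logic FB(MEL, Ł) complete for finite theories. Related completeness theorems cover many-valued events (Flaminio, Godo and Marchioni, 2013; Corsi, Flaminio, Godo and Hosni, 2023) and paraconsistent ones (Bílková et al., 2022).

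Less is known about the second ingredient. The formalisms of Chatalic, Dubois and Prade (1987) and of Sossai, Bison and Chemello (2001) use Dempster's rule, but are not modal. Godo et al. (2003) give a preliminary treatment by means of a product connective. Halpern and Pucella (2006) axiomatize a first-order logic in which the rule acts on probabilities over a fixed finite set of hypotheses. Dambreville (2011) attaches a modality to each set of sources in order to derive a different combination rule. Dubois et al. (2023) end by posing the problem of accounting for Dempster's rule in the style of their logic.

Two obstacles arise. The first is that combination does not commute with coarsening. Suppose that $p$ holds in worlds $a,b$ and fails in world $c$. The sets $\{a,c\}$ and $\{b,c\}$ both express ignorance about $p$, yet their intersection refutes $p$. On a fixed frame one can simply postulate the equations that define the combined masses, but these equations become unsound when the frame is refined.

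The second obstacle is that independence of the sources imposes more than product equations. Suppose that three sources are never in conflict, and combine them in pairs. The three combinations cannot support $p$, $q$ and $\neg(p\wedge q)$, respectively, all to a degree above $(\sqrt5-1)/2$. The probability axioms and the product equations only give the bound $2/3$ (Section 6.1).

Constraints of this kind are familiar in the study of causal networks (Fritz, 2012). Rosset, Gisin and Wolfe (2018) showed that the attainable distributions form a semialgebraic set, by applying Carathéodory's theorem to one source at a time. Navascués and Wolfe (2020) showed that reasoning about independent copies of the sources characterizes this set in the limit. We use both ideas, but we need finite derivations of exact consequences from a fixed list of axioms. Our approach is

- to give MEL one box for each finite set of sources;
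- to decompose the probability modality into modalities that each average over one draw from one source;
- to derive a form of Carathéodory's theorem from the axioms of these modalities.

The averaging axioms are adapted from the logic of integral operators (Hoover, 1978; Keisler, 1985), whose completeness theorems use infinitary principles. The finitary completeness theorems of Bacchus (1990) and Halpern (1990) for probability quantifiers concern field-valued probabilities and bounded domains, respectively. To our knowledge, Theorem 5.7 below is the first completeness theorem for a finitary calculus of Dempster's rule with real masses on unrestricted frames. It applies to finite sets of two-layer formulas, in which a source enters each combination at most once.

Sections 2 and 3 give the background. Section 4 introduces MEL with several sources and its probabilistic models. Section 5 presents the calculus, proves completeness and determines when two layers are enough for derivations. Section 6 treats optimal bounds and infinite theories.

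## 2. Background I: the logic FB(MEL, Ł) and Dempster's rule

Let $\mathcal L$ be a classical propositional language with countably many variables. Let $\Omega$ be its set of interpretations and $Mod(\varphi)$ the set of models of $\varphi$. When only finitely many variables matter, we restrict $\mathcal L$ to them, so that $\Omega$ is finite. The other variables may be taken to be false.

The formulas of MEL are the Boolean combinations of atoms $\Box\varphi$ with $\varphi\in\mathcal L$, and $\Diamond\varphi$ abbreviates $\neg\Box\neg\varphi$. A non-empty set $E\subseteq\Omega$ satisfies $\Box\varphi$ when $E\subseteq Mod(\varphi)$. MEL extends classical logic by

- (K) $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$;
- (D) $\Box\varphi\to\Diamond\varphi$;
- (Nec) $\Box\varphi$, for each tautology $\varphi$.

The logic FB(MEL, Ł) applies Łukasiewicz connectives to atoms $P\Phi$, where $\Phi$ is a MEL formula. It extends Łukasiewicz logic by

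- (FP0) $P\Phi$, for each theorem $\Phi$ of MEL;
- (FP1) $P(\Phi\to\Psi)\to_L(P\Phi\to_LP\Psi)$;
- (FP2) $P\neg\Phi\equiv\neg_LP\Phi$;
- (FP3) $P(\Phi\vee\Psi)\equiv((P\Phi\to_LP(\Phi\wedge\Psi))\to_LP\Psi)$.

A *mass assignment* on a finite set is a probability distribution on its non-empty subsets. Given one on $\Omega$, the value of $P\Phi$ is the probability that the random set satisfies $\Phi$. Thus $P\Box\varphi$ denotes the belief in $\varphi$.

**Theorem 2.1** (Dubois et al., 2023). *Suppose that $\mathcal L$ has finitely many variables and that $T$ is finite. Then $A$ is derivable from $T$ in FB(MEL, Ł) iff $A$ has value 1 under every mass assignment that gives value 1 to all members of $T$.*

Now let $m_i$, $i\in G$, be finitely many mass assignments on a finite set $W$. Draw sets $E_i$ independently according to the $m_i$, and put $E_G=\bigcap_{i\in G}E_i$. Dempster's combination is the belief function
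$$Bel_G(U)=\Pr(E_G\subseteq U\mid E_G\ne\emptyset).$$
It is defined when the *conflict* $\Pr(E_G=\emptyset)$ is less than 1.

## 3. Background II: the fuzzy logic ŁΠ½

Dempster's rule involves products and quotients. Both are available in the logic ŁΠ½ of Esteva, Godo and Montagna (2001). The connectives in Table 1, and a constant $\bar r$ for each rational $r\in[0,1]$, are primitive or definable in it. A *valuation* maps formulas to the unit interval of an ordered field and respects these truth functions.

| Connective | Truth function | Connective | Truth function |
|---|---|---|---|
| $\to_L$ | $\min(1,1-s+t)$ | $\wedge$, $\vee$ | $\min$, $\max$ |
| $\neg_L$ | $1-s$ | $\equiv$ | $1-\lvert s-t\rvert$ |
| $\oplus$ | $\min(1,s+t)$ | $\odot$ | $st$ |
| $\&$ | $\max(0,s+t-1)$ | $\to_\Pi$ | $1$ if $s\le t$, else $t/s$ |
| $\ominus$ | $\max(0,s-t)$ | $\Delta$ | $1$ if $s=1$, else $0$ |

*Table 1. Connectives of ŁΠ½.*

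The logic has finitely many axiom schemes and two rules: modus ponens, and from $A$ infer $\Delta A$. Its algebras are subdirect products of unit intervals of ordered fields, which gives the following result.

**Theorem 3.1** (Esteva et al., 2001). *For any set $T$ of formulas, $A$ is derivable from $T$ in ŁΠ½ iff every valuation, in every ordered field, that gives value 1 to all members of $T$ gives value 1 to $A$.*

We write products by juxtaposition, and use ordinary sums inside formulas when no truncation can occur, as in averages.

Let $\chi$ be a Boolean combination of polynomial inequalities, with rational coefficients, in the values of some formulas. There is a formula $[\chi]$ whose value is 1 if $\chi$ holds and 0 otherwise. Indeed, one can rearrange each inequality so that all coefficients are non-negative, scale it so that both sides are at most 1, and express it with $\Delta$ and $\to_L$.

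We also use Tarski's theorems on the ordered field $\mathbb R$. Its theory is decidable and admits quantifier elimination. Moreover, an existential sentence that holds in some ordered field holds in $\mathbb R$. We refer to this last fact as *transfer*.

## 4. Probabilities on multi-source MEL formulas and Dempster's rule

### 4.1. MEL with several sources

Given a set $X$ of indices, the logic MEL($X$) has an atom $\Box_G\varphi$ for each finite non-empty $G\subseteq X$ and each $\varphi\in\mathcal L$. It extends classical logic by (K) and (Nec) for every $\Box_G$, by (D) for singletons $G$, and by

- (Mon) $\Box_G\varphi\to\Box_H\varphi$, for $G\subseteq H$.

This is the usual monotonicity axiom of distributed knowledge, also used by Dambreville (2011). We write $\Box_{12}$ for $\Box_{\{1,2\}}$, and so on.

A *frame* is a set $W$ with a map $\rho:W\to\Omega$. The map need not be injective, so the frame may be finer than the language. A family $(E_x)_{x\in X}$ of non-empty subsets of $W$ satisfies $\Box_G\varphi$ when $\rho(\bigcap_{x\in G}E_x)\subseteq Mod(\varphi)$.

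A *profile* on $X$ is a family of sets $S_G\subseteq\Omega$, indexed by the finite non-empty $G\subseteq X$, such that $S_H\subseteq S_G$ whenever $G\subseteq H$, and $S_G\neq\emptyset$ for singletons $G$. It satisfies $\Box_G\varphi$ when $S_G\subseteq Mod(\varphi)$. Every profile satisfies the axioms of MEL($X$).

**Lemma 4.1.**

*(i) Every Boolean valuation that satisfies the axioms of MEL($X$) is given by a profile.*

*(ii) For every profile there are a frame and non-empty sets $E_x$ such that $\rho(\bigcap_{x\in G}E_x)=S_G$ for all $G$. The frame is finite if $X$ and $\Omega$ are finite.*

*Proof.* (i) By (K) and (Nec), the set of $\varphi$ for which $\Box_G\varphi$ is true is deductively closed. Let $S_G$ be its set of models. By (D) and (Mon), these sets form a profile.

(ii) Put $W=\{(H,w):w\in S_H\}$, $\rho(H,w)=w$ and $E_x=\{(H,w)\in W:x\in H\}$. The image of $\bigcap_{x\in G}E_x$ is $\bigcup_{H\supseteq G}S_H=S_G$. ∎

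### 4.2. Dempster models

From now on the *sources* are the positive integers, and an *event* is a MEL formula indexed by sources.

**Definition 4.2.** A *Dempster model* $M$ consists of a frame $(W,\rho)$ and, for each source $i$, a probability space $(\Lambda_i,\pi_i)$ of outcomes with a map $\Gamma_i$ from $\Lambda_i$ to the non-empty subsets of $W$. For every $\varphi$ and every sequence $i_1,\dots,i_d$ of sources, possibly with repetitions, the condition
$$\rho(\Gamma_{i_1}(\omega_1)\cap\dots\cap\Gamma_{i_d}(\omega_d))\subseteq Mod(\varphi)$$
must define a set in the product $\sigma$-algebra. The model is *finite* if $W$ and all the $\Lambda_i$ are finite.

A finite model amounts to one mass assignment on $W$ for each source. We write $\mu_M(\Phi)$ for the probability that $(\Gamma_i(\omega_i))_i$ satisfies the event $\Phi$ when the outcomes $\omega_i$ are independent. Models will be constructed with the next lemma.

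**Lemma 4.3.** *Let $I$ be a set of sources, with standard Borel probability spaces $\Lambda_i$. For each $\omega\in\prod_{i\in I}\Lambda_i$, let $S(\omega)$ be a profile on $I$. Suppose that $S_G(\omega)$ depends only on $(\omega_i)_{i\in G}$ and that the conditions $S_G(\omega)\subseteq Mod(\varphi)$ are Borel.*

*Then some Dempster model $M$ satisfies $\mu_M(\Phi)=\Pr(S(\omega)\models\Phi)$ for all events with sources in $I$, where the $\omega_i$ are independent. It is finite if $I$, $\Omega$ and the $\Lambda_i$ are finite.*

*Proof.* Define a profile on the disjoint union of the $\Lambda_i$ as follows. To a set consisting of one outcome $\omega_i$ for each $i\in G$, assign $S_G(\omega)$. To a set containing two different outcomes of one source, assign $\emptyset$. Apply Lemma 4.1(ii) and put $\Gamma_i(\omega_i)=E_{\omega_i}$. Let each source outside $I$ have one outcome, with image $W$. Measurability for repeated sources holds because diagonals are Borel. ∎

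## 5. A modal logic over ŁΠ½ for Dempster's rule

### 5.1. The logic FD: syntax, semantics and proof system

Each source $i$ has countably many variables, called its *draws*. One of them is identified with $i$ itself. There are two kinds of formulas.

- *General formulas* are built from atoms $\Box_G\varphi$, where $G$ is a finite non-empty set of draws, using the connectives of ŁΠ½ and a modality $P_x$ for each draw $x$. This modality binds $x$. MEL formulas are regarded as general formulas by reading $\neg,\to$ as $\neg_L,\to_L$.
- *P-formulas*, or two-layer formulas, are the ŁΠ½-combinations of formulas $P\Phi:=P_{i_1}\cdots P_{i_k}\Phi$, where $\Phi$ is an event and $i_1<\dots<i_k$ are its sources.

P-formulas are the ones we want to reason about. They include the formulas of FB(MEL, Ł), with $\Box$ read as $\Box_1$. The other general formulas serve as intermediate steps in derivations.

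In a Dempster model, an *assignment* $s$ gives each draw of source $i$ an outcome in $\Lambda_i$, and hence a subset of $W$. This determines the value, 0 or 1, of each atom. Connectives have their real truth functions. For a draw $x$ of source $i$,
$$\|P_xA\|_s=\int\|A\|_{s[x\mapsto\omega]}\,d\pi_i(\omega).$$
A formula is *true* in $M$ if it has value 1 under all assignments. We write $T\models A$ if $A$ is true in every Dempster model in which all members of $T$ are true.

The value of $P\Phi$ is $\mu_M(\Phi)$. In particular, $P\Box_G\bot$ denotes the conflict between the sources in $G$, and
$$B_G\varphi:=P\Diamond_G\top\to_\Pi P(\Box_G\varphi\wedge\Diamond_G\top)$$
denotes the belief in $\varphi$ given by Dempster's rule. When the conflict is total, $B_G\varphi$ has value 1.

**Definition 5.1.** The calculus FD consists of the axioms and rules of ŁΠ½, the axioms (K), (D), (Nec) and (Mon) of Section 4.1 with draws as indices, and the following:

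- (Bool) $\Box_G\varphi\vee\neg_L\Box_G\varphi$;
- (A1) $P_x(A\to_LC)\to_L(P_xA\to_LP_xC)$;
- (A2) $P_x\neg_LA\equiv\neg_LP_xA$;
- (A3) $P_x(A\oplus C)\equiv((P_xA\to_LP_x(A\,\&\,C))\to_LP_xC)$;
- (A4) $P_x(C\odot A)\equiv C\odot P_xA$, if $x$ is not free in $C$;
- (A5) $P_xP_yA\equiv P_yP_xA$;
- (A6) $P_xA\equiv P_yA[y/x]$, if $y$ is a draw of the same source as $x$ and does not occur in $A$;
- (Gen) from $A$ infer $P_xA$.

Derivability in FD is written $\vdash$.

Axioms (A1)–(A3) are the usual axioms for the probability of many-valued events (Flaminio and Godo, 2007). Axiom (A4) takes constants out of an average, (A5) is Fubini's theorem, and (A6) renames a bound draw.

### 5.2. Soundness and completeness

The axioms are true in every Dempster model and the rules preserve truth, by elementary properties of the integral. For (A3), note that the values of $A\oplus C$ and $A\,\&\,C$ have the same sum as those of $A$ and $C$.

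For completeness, regard the formulas $\Box_G\varphi$ and $P_xA$ as propositional variables. An *FD-valuation* is a valuation, in any ordered field, that gives value 1 to all theorems of FD. A relation between values holds *identically* if it holds under all FD-valuations. By Theorem 3.1, a formula that is identically 1 is a theorem.

If $T\nvdash A$, Theorem 3.1 provides an FD-valuation that satisfies $T$ but not $A$. The difficulty is that this valuation comes with no outcomes and no masses. Nor can we pass to standard parts, since $A$ may fail by an infinitesimal amount. We proceed in three steps.

- (S1) We show that the modalities behave as averages under every FD-valuation.
- (S2) We replace finitely many such averages by one finite weighted sum over named draws.
- (S3) We do this for each source in turn, and transfer the weights to $\mathbb R$.

A *block* is a finite tuple of distinct draws. For a block $x$, we write $P_x$ for the corresponding string of modalities. A *copy* of $x$ is either $x$ itself or a block of new draws with the same sequence of sources. Here "new" means not occurring in any formula or finite set of draws considered so far. If $y$ is a copy of $x$, then $F(y)$ denotes the result of substituting $y$ for the free occurrences of $x$ in $F$.

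Step (S1) consists of three lemmas.

**Lemma 5.2.** *Let $x$ be a block.*

*(i) Identically, $P_x\bar1=1$, the value of $P_xF$ does not depend on the order of $x$, and $P_xF=P_yF(y)$ for every copy $y$.*

*(ii) Suppose that no draw of $x$ is free in the $C_j$ or the $C'_j$. If $\sum_jC_jA_j\le\sum_jC'_jA'_j$ identically, then $\sum_jC_j\,P_xA_j\le\sum_jC'_j\,P_xA'_j$ identically. The sums are finite and are computed in the field. The same holds for equalities.*

*Proof.* By (Gen) and (A1), if $A\le C$ identically then $P_xA\le P_xC$ identically. In particular, $P_x$ respects identical equality. Now (i) follows from (Gen), (A5) and (A6).

For (ii), it suffices to treat a single draw, and we may assume that both sums have $m$ terms. Put $F_j=\frac1mC_jA_j$. By (A4), $P_xF_j=\frac1mC_jP_xA_j$. Thus both $F_j$ and $P_xF_j$ are at most $1/m$. Hence $(F_1\oplus\dots\oplus F_{j-1})\,\&\,F_j$ is identically 0. Since $P_x\bar0=0$ by (A2), repeated use of (A3) gives
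$$P_x(F_1\oplus\dots\oplus F_m)=P_xF_1\oplus\dots\oplus P_xF_m,$$
and no truncation occurs on either side. Treat the other sum in the same way and apply monotonicity. ∎

Two FD-valuations *agree on* a set $Z$ of draws if they give value 1 to the same formulas among those whose free draws lie in $Z$. Their fields may differ. Because of the formulas $[\chi]$, they then satisfy the same rational polynomial inequalities between values of such formulas.

**Lemma 5.3.** *Let $x$ be a block disjoint from $Z$, and let $e$ be an FD-valuation with $e(P_xD)>0$. Then some FD-valuation $e'$ agrees with $e$ on $Z$ and satisfies $e'(D)>0$.*

*Proof.* Let $T_e$ be the set of formulas that have value 1 under $e$ and whose free draws lie in $Z$. An FD-valuation satisfying $T_e$ agrees with $e$ on $Z$, because $T_e$ contains $C$ or $\neg_L\Delta C$ for every $C$ with free draws in $Z$.

Suppose that all such valuations give $D$ the value 0. By Theorem 3.1, $\neg_LD$ is derivable in ŁΠ½ from the theorems of FD and finitely many members of $T_e$. Let $C$ be the conjunction of these members. Then $(\Delta C)D=0$ identically, so $(\Delta C)P_xD=0$ identically by Lemma 5.2. This fails under $e$. ∎

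The next property does not hold for arbitrary finitely additive averages. Its proof uses (A5) and (A6).

**Lemma 5.4.** *Let $e$ be an FD-valuation and $x$ a block. If $e(P_xU)=0$, then $e(P_x[U>0])=0$.*

*Proof.* Let $y$ be a new copy of $x$, and put
$$L=[U\ge U(y)>0],\qquad L'=[U(y)\ge U>0].$$
Identically, $U(y)L\le U$ and $L\le[U(y)>0]$. No draw of $x$ is free in $U(y)$, so Lemma 5.2 gives
$$U(y)\,P_xL\le P_xU,\qquad P_xL\le[U(y)>0].$$
Together these imply that $[P_xU=0]\,P_xL=0$ identically. Applying Lemma 5.2 to the block $y$, we obtain $e(P_yP_xL)=0$.

We also have $e(P_yU(y))=0$. The same argument with $x$ and $y$ exchanged therefore gives $e(P_xP_yL')=0$.

Finally, $[U>0]\,[U(y)>0]\le L+L'$ identically. Averaging over both blocks gives $e(P_x[U>0])^2\le0$. ∎

We turn to (S2). The construction adapts the decomposition of a centred distribution into centred two-point distributions, familiar from Skorokhod's embedding. An induction on the dimension that splits by sign also appears, for real measures, in Rosset et al. (2018, Appendix A).

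**Lemma 5.5.** *Let $Z$ be a finite set of draws and $x$ a block disjoint from $Z$. Let $D$ and $A_l,A'_l$ ($1\le l\le n$) be formulas with free draws in $Z\cup x$. Let $e$ be an FD-valuation such that*
$$e(P_xD)>0,\qquad e(P_xA_l)=e(P_xA'_l)\quad(1\le l\le n).$$
*Put $N=2^n$. Then there are pairwise disjoint copies $x^1,\dots,x^N$ of $x$, formulas $C_1,\dots,C_N$ with free draws in $Z\cup x^1\cup\dots\cup x^N$, and an FD-valuation $e'$ agreeing with $e$ on $Z$, such that under $e'$*
$$\sum_jC_jD(x^j)>0,\qquad\sum_jC_jA_l(x^j)=\sum_jC_jA'_l(x^j)\quad(1\le l\le n).$$

*Proof.* We use induction on $n$, for all blocks simultaneously. For $n=0$, take $x^1=x$ and $C_1=\bar1$, and apply Lemma 5.3.

Let $n\geq1$. Put $U=A_n\ominus A'_n$, $V=A'_n\ominus A_n$ and $O=[A_n=A'_n]$. Exactly one of $[U>0]$, $[V>0]$ and $O$ has value 1. Since $U+A'_n=V+A_n$, Lemma 5.2 gives $e(P_xU)=e(P_xV)$. Call this value $a$.

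Let $y$ be a new copy of $x$. We shall choose formulas $\alpha,\beta$ with free draws in $Z\cup x\cup y$. For $F$ among $D,A_l,A'_l$, we then put
$$F^*=\tfrac12\big(\alpha F+\beta F(y)\big).$$
The choice will have two properties:

1. $A_n^*=(A'_n)^*$ holds by propositional computation alone, and hence also after any substitution of copies.
2. There is $c>0$, independent of $F$, such that $e(P_xP_yF^*)=c\,e(P_xF)$.

*Case $a=0$.* Take $\alpha=O$ and $\beta=\bar0$. Property 1 is immediate. We have
$$OF\le F\le OF+[U>0]+[V>0].$$
Lemmas 5.2 and 5.4 give $e(P_x(OF))=e(P_xF)$. So property 2 holds with $c=1/2$.

*Case $a>0$.* Take
$$\alpha=[U>0]\,V(y)+O\cdot P_xU,\qquad\beta=U\,[V(y)>0].$$
At most one summand of $\alpha$ is non-zero, so no truncation occurs. Property 1 follows from
$$\alpha\,(A_n-A'_n)=U\,V(y),\qquad\beta\,(A_n(y)-A'_n(y))=-U\,V(y).$$
Averaging first over $y$ and then over $x$, Lemma 5.2 gives identically
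$$2P_xP_yF^*=P_xV\cdot P_x([U>0]F)+P_xU\cdot P_x(OF)+P_xU\cdot P_x([V>0]F).$$
Under $e$, the right-hand side equals $a\,e(P_xF)$. So property 2 holds with $c=a/2$.

By property 2, the induction hypothesis applies to the block $xy$, the formula $D^*$ and the pairs $A_l^*,(A'_l)^*$ with $l<n$. It gives $2^{n-1}$ copies $x^jy^j$, coefficients $C_j$ and a valuation $e'$. Now
$$\sum_jC_jF^*(x^jy^j)=\sum_j\tfrac12C_j\,\alpha(x^jy^j)\,F(x^j)+\sum_j\tfrac12C_j\,\beta(x^jy^j)\,F(y^j).$$
The right-hand side is a weighted sum over $2^n$ pairwise disjoint copies of $x$, and its weights do not depend on $F$. With these weights, the inequality and the first $n-1$ equations hold under $e'$ by induction. The last equation holds by property 1. ∎

Step (S3) follows the source-by-source reduction of Rosset et al. (2018), with Lemma 5.5 in place of Carathéodory's theorem.

**Proposition 5.6.** *Let $e$ be an FD-valuation, let $\Phi_1,\dots,\Phi_n$ be events with sources among $1,\dots,k$, and put $N=2^n$. Then there are*

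- *a finite frame with non-empty subsets $E_{ih}$, for $i\le k$ and $h\le N$;*
- *an FD-valuation $e'$ that agrees with $e$ on $\emptyset$;*
- *weights $\lambda_{ih}\ge0$ in the field of $e'$, with $\sum_h\lambda_{ih}=1$ for each $i$,*

*such that, for all $l$,*
$$e'(P\Phi_l)=\sum_{j_1,\dots,j_k}\lambda_{1j_1}\cdots\lambda_{kj_k}\,b_l(j_1,\dots,j_k).\tag{1}$$
*Here $b_l(j_1,\dots,j_k)\in\{0,1\}$ is the truth value of $\Phi_l$ in $(E_{1j_1},\dots,E_{kj_k})$.*

*Proof.* Put $R_l=P\Phi_l$, a formula without free draws. For $r=0,\dots,k$ we construct the following:

- distinct draws $x_{ih}$ of source $i$, for $i\le r$ and $h\le N$, which form a set $Z_r$;
- formulas $C_{ih}$, for $i\le r$ and $h\le N$, with free draws in $Z_r$;
- an FD-valuation $e_r$ that agrees with $e$ on $\emptyset$.

For $j=(j_1,\dots,j_r)$, write $C_j=C_{1j_1}\cdots C_{rj_r}$. Let $\Phi_l^j$ result from $\Phi_l$ by replacing each index $i\le r$ with $x_{ij_i}$. We require that, under $e_r$ and for all $l$,
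$$\sum_jC_j>0,\qquad\sum_jC_j\,P_{r+1}\cdots P_k\Phi_l^j=\sum_jC_jR_l.\tag{2}$$

For $r=0$, take $e_0=e$. Condition (2) holds because, by Lemma 5.2, averaging over a draw that is not free changes nothing.

Suppose that stage $r<k$ is complete. Put
$$A_l=N^{-r}\sum_jC_j\,P_{r+2}\cdots P_k\Phi_l^j,\qquad A'_l=N^{-r}\sum_jC_jR_l.$$
The draw $r+1$ is not free in any $C_j$ or $R_l$. Hence (2) and Lemma 5.2 give $e_r(P_{r+1}A_l)=e_r(P_{r+1}A'_l)$. Apply Lemma 5.5 with $Z=Z_r$, $D=\bar1$ and the block consisting of the draw $r+1$. It supplies the draws $x_{r+1,h}$, the formulas $C_{r+1,h}$ and the valuation $e_{r+1}$.

The equations of that lemma are the equations in (2) for $r+1$, up to the factor $N^{-r}$. Under $e_{r+1}$ we have $\sum_hC_{r+1,h}>0$ by the lemma, and $\sum_jC_j>0$ by agreement on $Z_r$. Multiplying these gives the inequality in (2) for $r+1$.

At the end, put $e'=e_k$ and $\lambda_{ih}=e'(C_{ih})/\sum_{g}e'(C_{ig})$. Dividing (2) by $\sum_jC_j$ gives (1) with $e'(\Phi_l^j)$ in place of $b_l(j)$.

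Finally, restrict the language to the variables of the $\Phi_l$. On the atoms with indices in $Z_k$, the valuation $e'$ is Boolean and satisfies the axioms of MEL($Z_k$). Lemma 4.1 gives a finite frame and sets $E_{ih}=E_{x_{ih}}$ that realize these truth values. Thus $e'(\Phi_l^j)=b_l(j)$. ∎

Now let $T\cup\{A\}$ be a finite set of P-formulas with atoms $P\Phi_1,\dots,P\Phi_n$, and suppose that $T\nvdash A$. Take an FD-valuation that satisfies $T$ but not $A$, and apply Proposition 5.6. Since P-formulas have no free draws, $e'$ also satisfies $T$ but not $A$.

Keep the numbers $b_l(j)$ fixed, and consider the following statement:

> There are non-negative weights $\lambda_{ih}$, summing to 1 for each $i$, such that the right-hand sides of (1), taken as the values of the $P\Phi_l$, give value 1 to all members of $T$ and a value less than 1 to $A$.

The graphs of the truth functions are defined by polynomial inequalities, so this is an existential sentence about ordered fields. It holds in the field of $e'$, and hence in $\mathbb R$. Choose real weights that witness it. Let source $i\le k$ deliver $E_{ih}$ with probability $\lambda_{ih}$, and let every other source deliver the whole frame. This is a finite Dempster model of $T$ in which $A$ is not true.

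Together with soundness, this proves our main result.

**Theorem 5.7 (Completeness of FD for Dempster's rule).** *Let $T\cup\{A\}$ be a finite set of P-formulas, containing $n$ distinct atoms $P\Phi$. The following are equivalent:*

1. *$T\vdash A$;*
2. *$T\models A$;*
3. *$A$ is true in every finite Dempster model of $T$ in which each source has at most $2^n$ outcomes.*

With one source, a model can be replaced by its image under $\rho$. So Theorems 2.1 and 5.7 show that, for finite theories, FD is a conservative extension of FB(MEL, Ł).

### 5.3. Reasoning with two layers only

One may ask whether derivations could be confined to P-formulas. The natural candidate is the calculus FD₀. It consists of ŁΠ½, the axioms (FP0)–(FP3) for multi-source events, and

- (Ind) $P(\Phi\wedge\Psi)\equiv P\Phi\odot P\Psi$, if $\Phi$ and $\Psi$ have no source in common.

**Proposition 5.8.** *Let $T\cup\{A\}$ be a finite set of P-formulas that mentions at most two sources. Then $T\models A$ iff $A$ is derivable from $T$ in FD₀.*

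*Proof.* Soundness is clear. Suppose that $A$ is not derivable, let the sources be 1 and 2, and restrict the language to the variables that occur. By Theorem 3.1, some valuation satisfies $T$ and the axioms of FD₀, but not $A$. By (FP0)–(FP3), it defines a finitely additive, field-valued probability on events.

There are finitely many profiles $(S_1,S_2,S_{12})$, and each is described by an event. By Lemma 4.1(i), the probability is therefore a distribution on these profiles. By (Ind), $S_1$ and $S_2$ are independent. Transfer gives a real distribution that keeps this independence and satisfies $T$ but not $A$.

Discard values of probability zero. Let $f$ be a random table, independent of $(S_1,S_2)$, whose entry $f(s_1,s_2)$ has the conditional law of $S_{12}$ given $S_1=s_1$ and $S_2=s_2$. Apply Lemma 4.3 with $\omega_1=(S_1,f)$, $\omega_2=S_2$ and the profile $(S_1,S_2,f(S_1,S_2))$. The resulting model satisfies $T$ but not $A$. ∎

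With three sources this fails, and finitely many further schemes cannot repair it. A *two-layer scheme* is an axiom, or a rule with finitely many premises, written with P-formulas in which letters may stand for propositional formulas, events and sets of sources. Its side conditions may concern only which sources occur in the expressions substituted for the letters. It is *sound* if each instance preserves truth in each finite Dempster model. Examples are (FP1)–(FP3) and (Ind).

**Theorem 5.9.** *For every extension of FD₀ by finitely many sound two-layer schemes, there is a finite set $T\cup\{A\}$ of P-formulas with three sources such that $T\models A$ but $A$ is not derivable from $T$.*

The proof uses Fritz's (2012) description of a Bell experiment by three independent sources. It also uses two standard devices from that subject: a Hadamard matrix, and the guessing of a measurement setting.

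*Proof.* Count (FP1)–(FP3) and (Ind) among the schemes. The *components* of an instance of a scheme are the events substituted for its event letters, together with the instances of the boxed formulas displayed in the scheme. Let $d\ge1$ bound the number of components. Put
$$\kappa=4^d,\qquad\varepsilon=\frac1{2\kappa},\qquad r=4d+4,\qquad n=2^r,$$
so that $n^{-1/2}=\varepsilon/2$. For $u,v\in\{0,1\}^r$, let $h(u,v)=(-1)^{u\cdot v}$.

*A valid consequence.* Let $\sigma_u$ say that the variables $p_1,\dots,p_r$ spell $u$, and let $\sigma'_v$ say that $p'_1,\dots,p'_r$ spell $v$. Take two further variables $s,s'$. Let $\Psi_{uv}$ be $\Box_{12}s\equiv\Box_{23}s'$ if $h(u,v)=1$, and its negation otherwise. Put
$$\Psi=\bigvee_{u,v}(\Box_1\sigma_u\wedge\Box_3\sigma'_v\wedge\Psi_{uv}),\qquad A=\big(P\Psi\to_L\overline{1/2+\varepsilon/4}\,\big).$$
Let $T$ say that each $P\Box_1\sigma_u$ and each $P\Box_3\sigma'_v$ equals $1/n$.

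In a model of $T$, the outcomes $\omega_1$ and $\omega_3$ almost surely determine uniformly distributed vectors $u$ and $v$. Let $a,b\in\{\pm1\}$ record whether $\Box_{12}s$ and $\Box_{23}s'$ hold. Given $\omega_2$, the pairs $(u,a)$ and $(v,b)$ are independent. Hence
$$\mathbb E[ab\,h(u,v)\mid\omega_2]=n^{-2}\sum_{u,v}h(u,v)\alpha_u\beta_v$$
for some $\alpha_u,\beta_v\in[-1,1]$. The matrix $h$ has orthogonal rows of length $\sqrt n$, so this is at most $n^{-1/2}$. Therefore $2\mu_M(\Psi)-1\le\varepsilon/2$, and $T\models A$.

*A valuation that refutes it.* Now choose $u,v$ uniformly and independently, and choose signs $a,b$ with
$$\Pr(a,b\mid u,v)=\tfrac14(1+\varepsilon ab\,h(u,v)).$$
Let $S^\circ_G$ be the set of interpretations subject to the following constraints:

- $\sigma_u$ holds, if $1\in G$;
- $\sigma'_v$ holds, if $3\in G$;
- $s$ is true exactly when $a=1$, if $\{1,2\}\subseteq G$;
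- $s'$ is true exactly when $b=1$, if $\{2,3\}\subseteq G$.

This is a random profile on all the sources, and its sets are non-empty. The valuation $e(P\Phi)=\Pr(S^\circ\models\Phi)$ satisfies (FP0) and $T$. It does not satisfy $A$, since $e(P\Psi)=(1+\varepsilon)/2$. It remains to show that every instance of our schemes preserves truth under $e$.

*Simulating the components.* Fix an instance with components $\Theta_t$. Let $G_t$ be the set of sources of $\Theta_t$, and let $\theta_t$ be its truth value in $S^\circ$. We reproduce the joint law of the $\theta_t$ with independent finite-valued variables $\omega_1,\omega_2,\omega_3$, in such a way that $\theta_t$ depends only on the $\omega_i$ with $i\in J_t:=G_t\cap\{1,2,3\}$.

Under $S^\circ$, the value $\theta_t$ is constant if $J_t$ is $\emptyset$ or $\{2\}$. If $J_t$ is $\{1\}$, $\{1,2\}$, $\{3\}$, $\{2,3\}$ or $\{1,3\}$, then $\theta_t$ is a function of $u$, $(u,a)$, $v$, $(v,b)$ or $(u,v)$, respectively.

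Let $\hat u$ list the values $\theta_t(u)$ with $J_t=\{1\}$ and both values $\theta_t(u,\pm1)$ with $J_t=\{1,2\}$. It takes values in a set of size $\kappa$. Define $\hat v$ symmetrically, and let $c$ list the $\theta_t$ with $J_t=\{1,3\}$. The law of $(\hat u,\hat v,c,a,b)$ is
$$\Pr(\hat u,\hat v,c)\cdot\tfrac14(1+\varepsilon ab\gamma),\qquad\text{where }\gamma=\mathbb E[h\mid\hat u,\hat v,c].\tag{3}$$
Put $\bar\gamma=\mathbb E[h\mid\hat u,\hat v]$. Conditional means on null conditions are taken to be 0.

In the simulation, $\omega_1$ contains $\hat u$ and a fair sign $a_1$, while $\omega_3$ contains $\hat v$ and a fair sign $b_3$. Using an independent random table stored in $\omega_1$, generate $c$ from $(\hat u,\hat v,a_1b_3)$ with law
$$\Pr(c\mid\hat u,\hat v)\,\big(1+2\varepsilon a_1b_3(\gamma-\bar\gamma)\big).$$
These numbers sum to 1, and they are non-negative because $4\varepsilon\le1$. A fair coin in $\omega_2$ chooses between two ways of generating $(a,b)$.

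- On heads, put $(a,b)=(a_1,b_3)$. The resulting law is (3) with $2(\gamma-\bar\gamma)$ in place of $\gamma$.
- On tails, $\omega_2$ supplies a uniform guess $u^*$ among the $\kappa$ values of $\hat u$. For each value $z$ of $\hat v$ it supplies a sign $\eta_z$ of conditional mean $\bar\gamma(u^*,z)$. It also supplies two further independent fair signs $a',a''$. Put $b=a'\eta_{\hat v}$. Put $a=a'$ if $\hat u=u^*$, and $a=a''$ otherwise. Given $(\hat u,\hat v)$, the signs $a,b$ are fair, the pair $(a,b)$ is independent of $c$, and $ab$ has mean $\bar\gamma/\kappa=2\varepsilon\bar\gamma$. The resulting law is (3) with $2\bar\gamma$ in place of $\gamma$.

The average of the two laws is (3). Finally, generate the $\theta_t$ with $J_t=\{1,2,3\}$ from their joint conditional law given $(\hat u,\hat v,c,a,b)$, using another independent table stored in $\omega_2$. All the dependence requirements are met. We discard outcomes of probability zero.

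*Building a model.* If $\Theta_t$ is a displayed boxed formula, write it as $\Box_{G_t}\varphi_t$. Otherwise, replace it by $\Box_{G_t}\varphi_t$, where $\varphi_t$ is a new variable $q_t$. The sets of sources are unchanged, so we obtain another instance of the same scheme. Define
$$S_G(\omega)=\bigcap\{Mod(\varphi_t):G_t\subseteq G,\ \theta_t(\omega)=1\}.$$

The vector $(\theta_t(\omega))_t$ occurs for some value of $S^\circ$. For that value, every member of $S^\circ_G$ that makes all the $q_t$ true lies in $S_G(\omega)$. So $S(\omega)$ is a profile. Moreover, if $\theta_t(\omega)=0$, then $S_{G_t}(\omega)$ contains a countermodel of $\varphi_t$. For a displayed formula, one of the members just described will do. For $\varphi_t=q_t$, take any of them and make $q_t$ false. Hence $S(\omega)\models\Box_{G_t}\varphi_t$ iff $\theta_t(\omega)=1$.

Lemma 4.3 now gives a finite Dempster model in which the formulas of the new instance have the same values as those of the original instance have under $e$. Since the scheme is sound, the original instance preserves truth under $e$. Everything derivable from $T$ therefore has value 1 under $e$, and $A$ is not derivable. ∎

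## 6. Reasoning with optimal bounds and infinite theories

### 6.1. Optimal bounds

Dubois et al. (2023, Section 6) raise the question whether best lower bounds on beliefs can be derived within their calculus. In FD they can, for combined beliefs as well, and even when the bound is irrational.

**Proposition 6.1.** *Derivability of a P-formula from a finite set of P-formulas is decidable. Suppose that such a set $T$ has a model, and let $\alpha$ be the infimum of the values of a P-formula $A$ in the models of $T$. Then $\alpha$ is algebraic and can be computed from $T$ and $A$, and $T\vdash[A\ge\alpha]$.*

*Proof.* The countermodels built for Theorem 5.7 are specified by a profile on $k2^n$ indices, over finitely many variables, and by real weights. There are finitely many such profiles, so decidability follows from Tarski's theorem.

This family of models depends only on the atoms that occur. It therefore contains a countermodel of $\bar r\to_LA$ over $T$ whenever there is one, for every rational $r$. Hence $\alpha$ is the infimum of a semialgebraic set that is effectively defined over $\mathbb Q$, so it is algebraic and computable. By quantifier elimination, $A\ge\alpha$ can be expressed by rational polynomial inequalities. Now apply Theorem 5.7 to $[A\ge\alpha]$. ∎

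For the example of the introduction, put
$$C=B_{12}\,p\wedge B_{13}\,q\wedge B_{23}\neg(p\wedge q),\qquad\tau=(\sqrt5-1)/2.$$
A finite model defines a weighted tripartite graph on the outcomes of positive probability of sources 1, 2 and 3. Its edges are the pairs that satisfy $\Box_{12}p$, $\Box_{13}q$ or $\Box_{23}\neg(p\wedge q)$. A triangle produces conflict. Bondy, Shen, Thomassé and Thomassen (2006) proved that a weighted tripartite graph contains a triangle if its three edge densities exceed $\tau$, and that $\tau$ cannot be lowered. Since $\tau^2=1-\tau$, Theorem 5.7 gives
$$\neg_LP\Box_{123}\bot\ \vdash\ C\odot C\to_L\neg_LC.$$
The bound is optimal. Indeed, given a triangle-free graph, let $S_G(\omega)$ be the set of models of the formulas whose edges are present among the outcomes indexed by $G$, and apply Lemma 4.3.

By contrast, FD₀ derives no bound below $2/3$. Choose two of the three formulas uniformly at random, and let $S_G$ be the set of models of the chosen formulas whose pair of sources lies in $G$. This random profile has no conflict and gives $C$ the value $2/3$. It satisfies (Ind): of two disjoint sets of sources, one contains at most one of $1,2,3$, and events on that set are constant.

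### 6.2. Infinite theories

No sound finitary calculus covers infinite theories. The formulas $\bar r\to_LP\Box_1p$, for $r<1$, entail $P\Box_1p$, but no finite set of them does. We therefore add, for P-formulas, an Archimedean rule of a standard kind (compare Esteva et al., 2001; Montagna, 2007):

- (Arch) from $C\vee(\bar r\to_LA)$ for all rational $r<1$, infer $C\vee A$.

Write $T\vdash^\omega A$ if $A$ belongs to the least set of P-formulas that contains $T$ and is closed under $\vdash$ and (Arch). Completeness requires a compactness property of Dempster models.

**Lemma 6.2.** *Let $\mu$ be a real function on events. Suppose that on each finite set of events it coincides with $\mu_M$ for some finite Dempster model $M$. Then $\mu=\mu_M$ for some Dempster model $M$.*

We use the Aldous–Hoover theorem (Kallenberg, 2005, Theorem 7.22). Let $(Y_t)$ be a random array with values in a Borel space, indexed by the finite sequences of distinct positive integers. Suppose that its law is invariant under permutations of these integers. Then it has the law of an array
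$$Y_{(t_1,\dots,t_d)}=f_d\big((\xi_{\{t_j:j\in J\}})_{J\subseteq\{1,\dots,d\}}\big),$$
where the $f_d$ are Borel and the $\xi_H$, for finite sets $H$, are independent and uniform on $[0,1]$.

*Proof.* Enumerate the events, and let $M_n$ be a finite model that agrees with $\mu$ on the first $n$ of them. In $M_n$, draw independent sets $E_i^1,E_i^2,\dots$ from each source $i$. Let $Y_{(t_1,\dots,t_d)}$ be the binary sequence that records, for every $G=\{i_1<\dots<i_d\}$ and every $\varphi$, whether
$$\rho(E_{i_1}^{t_1}\cap\dots\cap E_{i_d}^{t_d})\subseteq Mod(\varphi).$$
The laws of these arrays are invariant under permutations, and they live on a compact metrizable space. Take a weak limit along a subsequence. It is again invariant, so it has a representation as above.

Let $y_{G,\varphi}$ be the entry $(G,\varphi)$ of $Y_{(i_1,\dots,i_d)}$. For an event $\Phi$ with sources among $1,\dots,k$, let $I$ be its truth value computed from the $y_{G,\varphi}$. Let $I'$ be computed from the same entries of $Y_{(i_1+k,\dots,i_d+k)}$. In each $M_n$, these two variables are independent with mean $\mu_{M_n}(\Phi)$. They depend on finitely many entries, so in the limit $\mathbb E[I]=\mu(\Phi)$ and $\mathbb E[II']=\mu(\Phi)^2$.

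In the representation, $I$ and $I'$ are independent and identically distributed given $\xi_\emptyset$. Thus $\mathbb E[I\mid\xi_\emptyset]$ has variance zero. There are countably many events, so we can fix a value of $\xi_\emptyset$ at which every $\Phi$ has probability $\mu(\Phi)$.

Put $\omega_i=(\xi_H)_{\min H=i}$. These variables are independent, and $y_{G,\varphi}$ is a Borel function of $(\omega_i)_{i\in G}$. Almost surely, $y$ satisfies all the axioms of multi-source MEL. From the range of $\omega_i$, remove the null Borel set on which $\{\varphi:y_{\{i\},\varphi}=1\}$ is inconsistent. Let $S_G(\omega)$ be the set of models of
$$\{\varphi:y_{H,\varphi}=1\text{ for some non-empty }H\subseteq G\}.$$
These sets form a profile. By propositional compactness, the condition $S_G(\omega)\subseteq Mod(\varphi)$ is Borel and is almost surely equivalent to $y_{G,\varphi}=1$. Lemma 4.3 gives the model. ∎

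**Theorem 6.3 (Strong completeness).** *For every set $T\cup\{A\}$ of P-formulas, $T\vdash^\omega A$ iff $A$ is true in every Dempster model of $T$, finite or not.*

*Proof.* Soundness is clear. For the converse, let $T^+$ be the closure of $T$ under $\vdash^\omega$, and suppose that $A\notin T^+$. We first exclude infinitesimals by the usual Rasiowa–Sikorski construction.

Enumerate the P-formulas as $C_0,C_1,\dots$ and put $D_0=A$. If $D_j\vee C_j\in T^+$, put $D_{j+1}=D_j$. Otherwise, by (Arch), we can choose $r<1$ such that
$$D_{j+1}:=D_j\vee(\bar r\to_LC_j)\notin T^+.$$
No $D_j$ lies in $T^+$, and their values are non-decreasing in $j$. By Theorem 3.1, each finite subset of $T^+\cup\{\neg_L\Delta D_j:j\ge0\}$ is satisfied by an FD-valuation. Since derivations in ŁΠ½ are finite, the same theorem gives an FD-valuation $e$ that satisfies the whole set. By construction, $e(A)<1$, and each $e(C_j)$ either equals 1 or lies below a rational $r<1$.

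Write $\operatorname{st}t=\sup\{r\in\mathbb Q:r\le t\}$. Applying the last observation to $C\to_LC'$ shows that, for P-formulas,
$$e(C)\le e(C')\quad\text{iff}\quad\operatorname{st}e(C)\le\operatorname{st}e(C').$$
Hence $\operatorname{st}\circ\,e$ respects all the connectives on P-formulas, including $\to_\Pi$. It satisfies $T$ but not $A$.

Put $\mu(\Phi)=\operatorname{st}e(P\Phi)$. For any finite set of events, apply Proposition 5.6 and take standard parts in (1). Since $e'$ agrees with $e$ on $\emptyset$, we have $\operatorname{st}e'(P\Phi_l)=\mu(\Phi_l)$. The weights $\operatorname{st}\lambda_{ih}$ therefore define a finite model that agrees with $\mu$ on these events. By Lemma 6.2, $\mu=\mu_M$ for some Dempster model $M$. This model satisfies $T$ but not $A$. ∎

## 7. Conclusions

We have extended the completeness theorem of Dubois et al. (2023) from one belief function to any number of independent sources and their Dempster combinations, on frames that the language does not fix. The new probabilistic axioms only express that an average is homogeneous, that averages commute and that bound draws may be renamed. With one infinitary rule, the restriction to finite theories disappears as well. Table 2 compares the systems.

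| Components | Logic | Completeness for P-formulas |
|---|---|---|
| MEL + Ł + probability axioms | FB(MEL, Ł) of Dubois et al. (2023) | one source, finite theories |
| Multi-source MEL + ŁΠ½ + probability axioms + (Ind) | FD₀ | two sources, finite theories |
| FD₀ + finitely many sound two-layer schemes | any such extension | fails for three sources |
| Multi-source MEL + ŁΠ½ + averaging axioms | FD | all sources, finite theories |
| FD + (Arch) | $\vdash^\omega$ | all sources, all theories, with infinite models admitted |

*Table 2. The systems considered and their scope.*

Completeness has been proved for P-formulas only. We make no claim about general formulas, such as those that combine two draws from one source. The restriction is used in Proposition 5.6, where the probability of each event must be linear in each source.

Two questions remain. Our argument gives no useful bound on the length of derivations, and it would be interesting to know when short ones exist. Also, Lemma 5.5 places the discontinuous connective $\Delta$ inside averages. We have not determined whether a calculus with continuous connectives only is complete for the unnormalized rule.
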